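\documentclass[aps,prx,reprint,amsmath,amssymb,nofootinbib]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Fr}{\mathcal{F}}

\begin{document}

\title{Tomography of Clifford-Encoded Block-Product States\\
by Entropy Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An arbitrary state of $n$ qubits cannot be reconstructed from polynomially
many copies, but a state with hidden product structure sometimes can. Liao and
Zhuang proved this for Clifford-encoded block-product (CEBP) states, in which
an unknown Clifford unitary acts on a product of mixed states of at most $d$
qubits each. Here we give a one-page proof of their tomography guarantee. Among
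all choices of a Clifford unitary and a partition, the true choice minimizes
the sum of the block entropies, and by Pinsker's inequality every
near-minimizer gives an accurate estimate of the state. Two Bell-sampling
records, one of them taken against a known reference state, determine all
these entropies at once. Trace-norm error $\varepsilon$ is reached with
$\widetilde O(2^{O(d)}n^5/\varepsilon^8)$ copies, which improves the original
bound for every $d$. A short additional argument removes the reference state,
so that only the measurements of the original protocol are used, and stays
within the original copy bounds.
\end{abstract}

\maketitle

\section{Introduction}

The aim of quantum state tomography is to turn copies of an unknown state into
a classical description of it. Without prior information, the number of copies
needed grows exponentially with the number $n$ of qubits~\cite{Haah,OW}. Much
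work has therefore gone into finding promises under which polynomially many
copies suffice.

The best-known promises limit either entanglement, as for matrix product
states~\cite{Cramer}, or magic, as for stabilizer states and states prepared
with few non-Clifford gates~\cite{Montanaro,Grewal}. Liao and Zhuang~\cite{LZ}
introduced a class that limits neither. A \emph{Clifford-encoded
block-product} (CEBP) state results from an unknown Clifford unitary acting on
a product of mixed states of at most $d$ qubits each. Their main theorem learns
such a state to trace-norm error $\varepsilon$ from
\begin{equation}
\begin{cases}
\widetilde O\bigl(n^9/\varepsilon^8\bigr), & d=1,\\[1mm]
\widetilde O\bigl[2^{O(d\log d)}
\bigl(n^{19}/\varepsilon^8+n^{d+5}/\varepsilon^2\bigr)\bigr], & d\ge2
\end{cases}
\label{eq:LZ}
\end{equation}
copies. Haug~\cite{Haug} and Aguilar et al.~\cite{Aguilar} give
polynomial-time algorithms for the pure case, provided that every Pauli
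operator either stabilizes the state up to sign or is bounded away from doing
so. A polynomial copy bound also follows by applying general hypothesis
selection~\cite{BO} to a net of the class, but that route rests on quantum
threshold search and measures many copies jointly.

The proof in Ref.~\cite{LZ} reconstructs the hidden structure through certified
stabilizer peeling, rank-guided recovery, cumulant grouping, Clifford
localization, and local tomography. Much of its length goes into carrying the
errors of each stage through the later ones. This raises a question:
\emph{can the guarantee be proved directly, without showing that the learner
recovers the hidden structure?}

We show that it can. For any Clifford unitary and any partition, the sum of the
block entropies exceeds the entropy of the state by exactly the relative
entropy between the state and the product of its block marginals. The learner
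does not know the entropy of the state, but this term is the same for all
candidates. Minimizing the sum therefore minimizes the relative entropy, whose
minimum is zero for a CEBP state. Each sum depends on at most $n4^d$ Pauli
expectation values, and Bell sampling estimates all Pauli expectation values
simultaneously.

The ingredients are known, and our contribution is to show that together they
prove the theorem. Choosing a model by minimizing marginal entropies goes back
to Chow and Liu~\cite{ChowLiu} and to minimum-entropy coding~\cite{Barlow}. It
is used in independent component analysis over finite fields~\cite{Yeredor},
the classical analogue of the case $d=1$. Entropy also guides Clifford
disentangling in numerical work~\cite{Qian}, and Haug~\cite{Haug} uses block
entropies to bound the distance of a pure state from a product state.
Pinsker's inequality turns matching expectation values into trace-norm bounds
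in the learning of Gibbs states~\cite{Anshu,Rouze}. The Bell estimator for
Pauli magnitudes is that of Huang, Kueng, and Preskill~\cite{HKP21}. The use of
a reference state to find the signs is due to King et al.~\cite{King} and to
Chen, Gong, and Ye~\cite{CGY}. We prove these estimation results in the form
needed here, so the argument relies only on textbook facts.

Section~\ref{sec:problem} states the learning problem.
Section~\ref{sec:protocol} gives the protocol and its guarantee, and
Sec.~\ref{sec:discussion} comments on robustness and running time. The proof
occupies Secs.~\ref{sec:facts} and~\ref{sec:proofs} of the Supplemental
Material (SM). Section~\ref{sec:noref} of the SM removes the reference state.

\section{State Class and Learning Task}
\label{sec:problem}

Fix $n$ and a block-size bound $d$, which we may take to be at most $n$. A
\emph{frame} $F=(U,\{B_a\})$ consists of an $n$-qubit Clifford unitary $U$ and
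a partition of $[n]$ into blocks $B_a$ of size at most $d$. Up to global
phases there are finitely many frames. A state $\rho$ is CEBP if, in some frame
$(U_{\mathrm c},\{B_a\})$,
\begin{equation}
\rho=U_{\mathrm c}\Bigl(\bigotimes_a\rho_a\Bigr)U_{\mathrm c}^\dagger,
\label{eq:cebp}
\end{equation}
where each $\rho_a$ is a density operator on $B_a$. Nothing is assumed about
the purity, spectra, or Pauli expectation values of the $\rho_a$.

\begin{problem}[CEBP tomography~\cite{LZ}]
\label{prob}
The learner knows $n$, $d$, and $\varepsilon,\delta\in(0,1)$, and receives
independent copies of a CEBP state $\rho$ whose frame is unknown. With
probability at least $1-\delta$, it must return a classical description of a
state $\widehat\rho$ with $\|\widehat\rho-\rho\|_1\le\varepsilon$.
\end{problem}

\begin{theorem}[Informal]
Measurements on at most two copies at a time solve Problem~\ref{prob} with
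$2^{O(d)}\operatorname{poly}(n,1/\varepsilon,\log(1/\delta))$ copies. The
degree of the polynomial does not depend on $d$.
\end{theorem}

\section{Minimum-Entropy Learning Protocol}
\label{sec:protocol}

The protocol has two ingredients: a rule that selects a frame from estimated
Pauli expectation values, and a measurement scheme that supplies those
estimates. We write $\Pc_n=\{I,X,Y,Z\}^{\otimes n}$, $S$ for the von Neumann
entropy, and $D$ for the relative entropy. Logarithms are natural. The Pauli
expectation values will be needed to accuracy
\begin{equation}
\eta:=\frac1{2R\log R},
\qquad
R:=\frac{32\,n2^d}{\varepsilon^2}.
\label{eq:eta}
\end{equation}

\subsection{Block entropies in a Clifford frame}

Let $\omega$ be any $n$-qubit state and let $F=(U,\{B_a\})$ be any frame.
Denote the marginal of $U^\dagger\omega U$ on $B_a$ by $\omega_{F,a}$, and put
\begin{equation}
\omega_F:=U\Bigl(\bigotimes_a\omega_{F,a}\Bigr)U^\dagger,
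\quad
E_\omega(F):=\sum_aS(\omega_{F,a}).
\end{equation}
The logarithm of a tensor product is the sum of the logarithms of its factors,
so
\begin{equation}
D(\omega\|\omega_F)=E_\omega(F)-S(\omega).
\label{eq:key}
\end{equation}
Frames can thus be compared through $E_\omega(F)$ alone.

The marginals $\omega_{F,a}$ are determined by the expectation values of the
\emph{block Paulis} of $F$, the operators $UPU^\dagger$ with $P\in\Pc_n$
supported in a single block. Since $U$ is Clifford, each block Pauli is an
element of $\Pc_n$ up to a known sign.

Suppose that estimates of these values are available for every frame in a
family $\Fr$. For each $F\in\Fr$ and each block, insert the estimates into the
Pauli expansion of $\omega_{F,a}$, and let $\widehat\omega_{F,a}$ be the
density operator nearest to the result in Hilbert--Schmidt norm. Choose
$\widehat F\in\Fr$ to minimize $\sum_aS(\widehat\omega_{F,a})$, and let
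$\widehat U$ be its Clifford unitary. The \emph{minimum-entropy estimator} is
the CEBP state
\begin{equation}
\widehat\omega:=
\widehat U\Bigl(\bigotimes_a\widehat\omega_{\widehat F,a}\Bigr)
\widehat U^\dagger .
\label{eq:estimator}
\end{equation}

\begin{proposition}[Minimum-entropy selection]
\label{prop:select}
Suppose that the estimates are within $\eta$ of the expectation values in
$\omega$ for all block Paulis of all frames in $\Fr$. Then
\begin{equation}
\|\widehat\omega-\omega\|_1\le\sqrt{2\Delta}+\frac\varepsilon2,
\quad
\Delta:=\min_{F\in\Fr}D(\omega\|\omega_F).
\end{equation}
\end{proposition}

If $\omega$ is CEBP and $\Fr$ contains its frame, then $\Delta=0$. The selected
frame need not resemble the true one, so near-stabilizers and weak correlations
inside a block need no special treatment.

\subsection{Bell sampling with a reference state}

A Bell round on $\rho\otimes\sigma$ measures the $i$th qubits of the two
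registers in the Bell basis, for every $i\in[n]$. All the operators
$P\otimes P$ are diagonal in this basis, so one round assigns a value $\pm1$ to
each of them. A \emph{Bell record} is a sequence of independent rounds.

\begin{lemma}[Uniform accuracy of a Bell record]
\label{lem:bell}
For $\tau>0$, take a record of
\begin{equation}
M(\tau):=\bigl\lceil2\tau^{-2}\log(4^{n+1}/\delta)\bigr\rceil
\end{equation}
rounds on $\rho\otimes\sigma$. With probability at least $1-\delta/2$, for
every $P\in\Pc_n$ the empirical mean of $P\otimes P$ is within $\tau$ of
$\Tr(\rho P)\Tr(\sigma P)$.
\end{lemma}

With $\sigma=\rho$, the record estimates the \emph{scores}
$s_\rho(P):=\Tr(\rho P)^2$. To find the signs we follow
Refs.~\cite{King,CGY}. The learner picks any state $\sigma$ with approximately
these scores and takes a second record on $\rho\otimes\sigma$. This reveals
where the signs of $\rho$ differ from the known signs of $\sigma$. In the next
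lemma, $\mu$ and $\nu$ stand for $\Tr(\rho P)$ and $\Tr(\sigma P)$.

\begin{lemma}[Sign recovery]
\label{lem:sign}
Let real numbers $\mu,\nu,\hat c$ satisfy $|\mu^2-\nu^2|\le3\tau$ and
$|\hat c-\mu\nu|\le\tau$. Put $\hat\mu=\nu$ if $\hat c\ge0$ and $\hat\mu=-\nu$
otherwise. Then $|\hat\mu-\mu|\le\sqrt{7\tau}$.
\end{lemma}

\subsection{The algorithm}

Set $\tau:=\eta^2/7$. Fix a finite set $\mathcal N$ of CEBP states such that
every CEBP state is within $\tau/2$ of $\mathcal N$ in trace norm. Such a set
exists by compactness, and its size does not enter the copy count.

\medskip
\noindent\textbf{Algorithm 1. Minimum-entropy tomography.}
\begin{enumerate}
\item Perform $M(\tau)$ Bell rounds on $\rho\otimes\rho$, and let $\hat s(P)$
be the empirical means.
\item Find $\sigma\in\mathcal N$ with $|s_\sigma(P)-\hat s(P)|\le2\tau$ for all
$P\in\Pc_n$. Report failure if there is none.
\item Perform $M(\tau)$ Bell rounds on $\rho\otimes\sigma$, and let $\hat c(P)$
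be the empirical means. Estimate $\Tr(\rho P)$ by $\Tr(\sigma P)$ if
$\hat c(P)\ge0$, and by $-\Tr(\sigma P)$ otherwise.
\item Return the minimum-entropy estimator~\eqref{eq:estimator} for the family
of all frames.
\end{enumerate}

The reference state $\sigma$ is itself CEBP, so the learner prepares it by
applying a Clifford circuit to known states of at most $d$ qubits. Each round
of step~3 is a measurement on a single copy of $\rho$.

\subsection{Overall guarantee and sample complexity}

\begin{theorem}[CEBP tomography]
\label{thm:main}
For all $n,d\ge1$ and $\varepsilon,\delta\in(0,1)$, each of the following
protocols solves Problem~\ref{prob}, with an estimate given in the
form~\eqref{eq:cebp}.
\begin{enumerate}
\item[(a)] Algorithm~1, which uses
\begin{equation}
\widetilde O\bigl(2^{O(d)}\,n^5/\varepsilon^8\bigr)
\end{equation}
copies of $\rho$.
\item[(b)] A variant that performs only Bell rounds on $\rho\otimes\rho$ and
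joint measurements of commuting Paulis on single copies. It uses
\begin{equation}
\widetilde O\bigl(2^{O(d)}\,n^9/\varepsilon^8\bigr)
\end{equation}
copies of $\rho$.
\end{enumerate}
The notation $\widetilde O$ hides factors polylogarithmic in $n$,
$1/\varepsilon$, and $1/\delta$.
\end{theorem}

Either part gives the copy bounds~\eqref{eq:LZ} for every $d$, with the same
state class, accuracy, and success probability as Theorem~5 of Ref.~\cite{LZ}.
That theorem attaches its guarantee to a particular algorithm, which we replace
by simpler ones. Part~(b) shows that the replacement needs no measurement
beyond those of the original algorithm. Its protocol computes one decoding
Clifford, by a shortened form of the peeling and ranking steps of
Ref.~\cite{LZ}, and then applies Proposition~\ref{prop:select} to choose the
partition.

\section{Discussion}
\label{sec:discussion}

Proposition~\ref{prop:select} holds for arbitrary states, so the method
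tolerates violations of the promise. Let $\rho$ be any state, and let
$\mathcal N$ be a net of all $n$-qubit states. The same proof shows that, with
the same number of copies and probability at least $1-\delta$, Algorithm~1
returns a CEBP state within $\sqrt{2\Delta}+\varepsilon$ of $\rho$, where
$\Delta=\min_FD(\rho\|\rho_F)$. In this setting the reference state may no
longer be easy to prepare.

Theorem~\ref{thm:main}, like the original theorem, bounds copies and not time.
Algorithm~1 searches all frames and the net $\mathcal N$, which is slower than
the scan over $4^n$ Paulis in Ref.~\cite{LZ}. The variant in part~(b) runs in
time $2^{O(n)}\operatorname{poly}(1/\varepsilon,\log(1/\delta))$, since its
objective is additive over blocks and can be minimized by dynamic programming
over subsets of qubits. We do not know the optimal exponents of $n$ and
$\varepsilon$ for two-copy measurements. It would also be useful to identify
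the mixed CEBP states that can be learned in polynomial time, as the pure
states of Refs.~\cite{Haug,Aguilar} can.

\clearpage
\onecolumngrid
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S.\arabic{theorem}}
\def\theHsection{S\arabic{section}}
\def\theHequation{S\arabic{equation}}
\def\theHtheorem{S\arabic{theorem}}

\section*{Supplemental Material}

\section{Standard Inequalities}
\label{sec:facts}

For states $\alpha$ and $\beta$, Pinsker's inequality~\cite{Watrous} reads
$\|\alpha-\beta\|_1^2\le2D(\alpha\|\beta)$. If the states act on at most $d$
qubits and $\|\alpha-\beta\|_1\le x\le1/e$, Fannes' inequality~\cite{Fannes}
gives $|S(\alpha)-S(\beta)|\le x\log(2^d/x)$. By Hoeffding's
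inequality~\cite{Hoeffding}, the mean of $M$ independent variables in $[-1,1]$
deviates from its expectation by more than $\tau$ with probability at most
$2e^{-M\tau^2/2}$.

For a Hermitian operator $A$ on $k$ qubits, and for states $\alpha_a,\beta_a$,
we also have
\begin{equation}
\|A\|_1\le2^{k/2}\|A\|_2\le2^k\max_{P\in\Pc_k}|\Tr(AP)|,
\qquad
\Bigl\|\bigotimes_a\alpha_a-\bigotimes_a\beta_a\Bigr\|_1
\le\sum_a\|\alpha_a-\beta_a\|_1 .
\label{eq:norms}
\end{equation}
The first chain follows from Cauchy--Schwarz and
$\|A\|_2^2=2^{-k}\sum_P\Tr(AP)^2$. The last bound follows by exchanging one
factor at a time.

\section{Analysis of the Minimum-Entropy Protocol}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
Since $2\log R\le R$, Eq.~\eqref{eq:eta} gives $1\le\log(1/\eta)\le2\log R$.
Hence
\begin{equation}
n2^d\eta\le n2^d\eta\log(1/\eta)\le n2^d/R=\varepsilon^2/32 .
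\label{eq:small}
\end{equation}
Projection onto the convex set of density operators does not increase the
Hilbert--Schmidt distance to $\omega_{F,a}$. Equation~\eqref{eq:norms}
therefore gives $\|\widehat\omega_{F,a}-\omega_{F,a}\|_1\le2^d\eta$ for all $F$
and $a$. By Fannes' inequality, the entropies of these two states differ by at
most $2^d\eta\log(1/\eta)$. A frame has at most $n$ blocks, so
$\sum_aS(\widehat\omega_{F,a})$ is within $\varepsilon^2/32$ of $E_\omega(F)$
for every $F\in\Fr$.

It follows that $\widehat F$ minimizes $E_\omega$ over $\Fr$ up to
$\varepsilon^2/16$. By Eq.~\eqref{eq:key},
$D(\omega\|\omega_{\widehat F})\le\Delta+\varepsilon^2/16$. Pinsker's
inequality and Eqs.~\eqref{eq:norms} and~\eqref{eq:small} now give
\begin{equation*}
\|\omega-\widehat\omega\|_1
\le\|\omega-\omega_{\widehat F}\|_1+\|\omega_{\widehat F}-\widehat\omega\|_1
\le\sqrt{2\Delta+\varepsilon^2/8}+n2^d\eta
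\le\sqrt{2\Delta}+\varepsilon/2 . \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bell}]
The value assigned to $P\otimes P$ in one round has expectation
$\Tr(\rho P)\Tr(\sigma P)$. By Hoeffding's inequality and a union bound over
$\Pc_n$, the failure probability is at most
$2\cdot4^ne^{-M(\tau)\tau^2/2}\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
We have $(|\mu|-|\nu|)^2\le|\mu^2-\nu^2|\le3\tau$, which settles the case
$\hat\mu\mu\ge0$. If $\hat\mu\mu<0$, then $0$ lies between $\hat c$ and
$\mu\nu$, so $|\mu\nu|\le\tau$. In that case
$(\hat\mu-\mu)^2=(|\mu|-|\nu|)^2+4|\mu\nu|\le7\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
With probability at least $1-\delta/2$, the first record is accurate to $\tau$.
Condition on such a record. The point of $\mathcal N$ nearest to $\rho$ has all
scores within $\tau$ of those of $\rho$, so it passes the test in step~2.
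Whichever $\sigma$ is chosen there satisfies
$|s_\sigma(P)-s_\rho(P)|\le3\tau$ for all $P$.

The second record uses fresh copies, so it is accurate to $\tau$ with
conditional probability at least $1-\delta/2$. By Lemma~\ref{lem:sign}, step~3
then estimates every $\Tr(\rho P)$ to within $\sqrt{7\tau}=\eta$. The true
frame has $\rho_F=\rho$, so Proposition~\ref{prop:select} applies with
$\Delta=0$ and gives $\|\widehat\rho-\rho\|_1\le\varepsilon/2$. The number of
copies used is
\begin{equation*}
3M(\eta^2/7)
=O\!\left(\frac{16^dn^4}{\varepsilon^8}
\Bigl(n+\log\frac1\delta\Bigr)\log^4R\right)
=\widetilde O\bigl(2^{O(d)}n^5/\varepsilon^8\bigr). \qedhere
\end{equation*}
\end{proof}

\section{Tomography without a Reference State}
\label{sec:noref}

This section is needed only for Theorem~\ref{thm:main}(b). From one Bell record
we compute a Clifford unitary for which some partition has small relative
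entropy. Random single-qubit measurements then give enough data to compare all
partitions. The ideas of peeling near-stabilizers, ranking Paulis by score,
localizing them, and discarding the remaining Pauli coefficients are those of
Liao and Zhuang~\cite{LZ}. Lemma~\ref{lem:rank} makes their certification step
and their second Bell record unnecessary, and Proposition~\ref{prop:select}
replaces their cumulant analysis.

\subsection{Peeling and ranking in one pass}

Identify Pauli strings $P_v$ with their labels $v\in\mathbb F_2^{2n}$, and let
$[u,v]$ be the symplectic form, which vanishes exactly when $P_u$ and $P_v$
commute. Write $s(v):=s_\rho(P_v)$. We call the blocks of the true frame
\emph{hidden}, and let $V_a$ be the space of labels of the block Paulis of
hidden block $a$. The label space is the orthogonal direct sum of the $V_a$.
Every label therefore has unique \emph{components} $v_a\in V_a$ with
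$v=\sum_av_a$, and Eq.~\eqref{eq:cebp} gives
\begin{equation}
s(v)=\prod_as(v_a).
\label{eq:factor}
\end{equation}

Set
\begin{equation}
\theta:=\frac1{2T\log T},
\qquad
T:=\frac{64\,n^24^d}{\varepsilon^2},
\qquad\text{so that}\qquad
\theta\le\theta\log\frac1\theta\le\frac1T .
\label{eq:theta}
\end{equation}
The learner performs $M(\theta^2/4)$ Bell rounds on $\rho\otimes\rho$. Until
the final proof we assume that the empirical means satisfy
$|\hat s(v)-s(v)|\le\theta^2/4$ for all $v$.

List the labels with $\hat s(v)\ge2\theta$ in order of nonincreasing $\hat s$,
and \emph{keep} each label that is not in the span of its predecessors. Let $W$
be the span of the kept labels, and let $H\subseteq W$ be the span of those
with $\hat s\ge1-\theta$. Then $W$ contains every label with
$\hat s\ge2\theta$, and $H$ contains every label with $\hat s\ge1-\theta$.

\begin{lemma}[Structure of the kept labels]
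\label{lem:rank}
(i) $[H,W]=0$. (ii) Every kept label has at most one component outside $H$.
(iii) $H=\bigoplus_a(H\cap V_a)$ and $W=\bigoplus_a(W\cap V_a)$.
\end{lemma}

\begin{proof}
(i) Let $P$ and $Q$ be anticommuting Paulis with expectation values $\mu$ and
$\nu$. The operator $\mu P+\nu Q$ has norm $\sqrt{\mu^2+\nu^2}$ and expectation
value $\mu^2+\nu^2$, so $\mu^2+\nu^2\le1$. A kept label in $H$ and any kept
label have scores summing to at least $1+\theta-\theta^2/2>1$. Hence they
commute.

(ii) Suppose that a listed label $v$ has two components outside $H$. For every
$a$ there is then an $a'\ne a$ with $v_{a'}\notin H$, and so
$s(v_{a'})\le1-\theta/2$. By Eq.~\eqref{eq:factor} and $s(v)>\theta$,
\begin{equation*}
s(v_a)-s(v)\ge s(v_a)\bigl(1-s(v_{a'})\bigr)\ge s(v)\,\theta/2>\theta^2/2 .
\end{equation*}
Thus $\hat s(v_a)>\hat s(v)$ for every $a$. All components of $v$ precede it in
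the list, so $v$ is not kept.

(iii) By (ii), all components of a kept label $v$ but at most one lie in $H$.
The remaining component lies in $v+H$. It therefore belongs to $W$, and to $H$
if $v\in H$. The claim follows by linearity.
\end{proof}

\subsection{Clifford localization}

The learner applies symplectic Gram--Schmidt to the kept labels. As long as two
unpaired labels $x,z$ have $[x,z]=1$, it pairs them and replaces every other
unpaired label $g$ by $g+[g,z]x+[g,x]z$. The result is a basis of $W$ in which
two elements anticommute only if they form a pair. By
Lemma~\ref{lem:rank}(i), the $t:=\dim H$ kept labels in $H$ remain unchanged
and unpaired.

Such a basis extends to a symplectic basis, and every symplectic map is
realized by a Clifford unitary~\cite{DDM}. The learner can thus compute a
Clifford $U$ such that $P\mapsto U^\dagger PU$ sends each pair to some
$(X_i,Z_i)$ and each unpaired label to some $Z_i$, up to sign, with a different
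qubit $i$ each time. From now on we work in these coordinates. We write $\rho$
for the CEBP state $U^\dagger\rho U$, and $V_a,H,W$ for the transformed spaces.
We number the qubits so that the kept labels in $H$ are $Z_1,\dots,Z_t$. The
space $W$ is now spanned by single-qubit Paulis.

\begin{lemma}[Localized blocks]
\label{lem:local}
The qubits $t+1,\dots,n$ can be divided into a set $J_{\mathrm{aux}}$ on which
$W$ acts trivially and sets $J_a$, one for each hidden block and possibly
empty, such that $|J_a|\le d$ and every element of $W$ supported in $J_a$ lies
in $W_a:=(W\cap V_a)+H$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rank}(ii) and (iii), each kept label outside $H$ lies in some
$W_a$. Assign it to that block. By Lemma~\ref{lem:rank}(i),
$[W_a,W_{a'}]=0$ for $a\ne a'$. Consequently, two labels that are paired belong
to the same block, and a label is modified only by pairs from its own block.
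Each label thus stays in its space $W_a$ throughout Gram--Schmidt. Let $J_a$
consist of the qubits given to the labels of block $a$, and let
$J_{\mathrm{aux}}$ consist of the unused qubits.

It remains to bound $|J_a|$. The labels $Z_i$ with $i\in J_a$ commute and are
independent modulo $H$. Adding a suitable element of $H$ to each produces
$|J_a|$ independent commuting labels in $V_a$. A block of at most $d$ qubits
has at most $d$ independent commuting Paulis.
\end{proof}

\subsection{Block-product approximation}

Delete the Pauli coefficients of $\rho$ outside $W$ to obtain
\begin{equation}
\omega:=2^{-n}\sum_{w\in W}\Tr(\rho P_w)P_w .
\end{equation}
This is a state, because it is the average of $P_u\rho P_u$ over the symplectic
complement of $W$. Let $F$ be the frame whose Clifford is the identity and
whose blocks are the nonempty sets $J_a$ and the remaining single qubits. The
learner knows $W$ but not $F$.

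\begin{lemma}[Approximate product structure]
\label{lem:approx}
We have $\|\omega-\rho\|_1\le\varepsilon/4$ and
$D(\omega\|\omega_F)\le\varepsilon^2/32$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rank}(iii), $\omega$ is a product across the hidden blocks,
and its factors arise from the $\rho_a$ by deleting the coefficients outside
$W\cap V_a$. A deleted coefficient has $\hat s<2\theta$ and hence magnitude at
most $2\sqrt\theta$. Equations~\eqref{eq:norms} and~\eqref{eq:theta} give
$\|\omega-\rho\|_1\le n2^{d+1}\sqrt\theta\le\varepsilon/4$.

For $b\in\{0,1\}^t$, let $\Pi_b$ project the first $t$ qubits onto $|b\rangle$.
By Lemma~\ref{lem:rank}(i), $\Pi_b$ commutes with every Pauli in $W$, and hence
with $\omega$. Thus $\omega=\sum_bp_b\omega^b$, where $p_b=\Tr(\Pi_b\omega)$
and $\omega^b=\Pi_b\omega/p_b$, and terms with $p_b=0$ are omitted. The
operator $\Pi_b$ is a joint eigenprojector of $H=\bigoplus_a(H\cap V_a)$. It is
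therefore a product across the hidden blocks, and so is $\omega^b$. Since
$H\subseteq W$, the Pauli coefficients of $\omega^b$ vanish outside $W$.

We claim that $\omega^b$ is also a product across the blocks of $F$. It has the
tensor factor $|b\rangle\langle b|$ on the first $t$ qubits and a maximally
mixed factor on $J_{\mathrm{aux}}$. It remains to check that
\begin{equation}
\Tr\Bigl(\omega^b\prod_aQ_a\Bigr)=\prod_a\Tr(\omega^bQ_a)
\label{eq:product}
\end{equation}
for Paulis $Q_a$ supported in $J_a$. If some $Q_a$ is outside $W$, then so is
$\prod_aQ_a$, because $W$ is spanned by single-qubit Paulis. Both sides then
vanish. Otherwise, by Lemma~\ref{lem:local}, each $Q_a$ agrees on the range of
$\Pi_b$ with a Pauli from $W\cap V_a$, up to sign.
Equation~\eqref{eq:product} then holds because $\omega^b$ is a product across
the hidden blocks. This proves the claim, and so
$E_{\omega^b}(F)=S(\omega^b)$.

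The entropy of a mixture $\sum_bp_b\alpha_b$ lies between
$\sum_bp_bS(\alpha_b)$ and $\sum_bp_bS(\alpha_b)+S(p)$, where $S(p)$ is the
Shannon entropy~\cite{NC}. Applying the upper bound to each of the at most $n$
block marginals and the lower bound to $\omega$ gives
\begin{equation}
E_\omega(F)\le\sum_bp_bS(\omega^b)+nS(p)\le S(\omega)+nS(p).
\end{equation}
For $i\le t$ we have $|\Tr(\omega Z_i)|\ge s(Z_i)\ge1-2\theta$. The bit $b_i$
thus takes its less likely value with probability at most $\theta$, and its
entropy is at most $2\theta\log(1/\theta)\le2/T$. By subadditivity and
Eq.~\eqref{eq:key},
$D(\omega\|\omega_F)\le nS(p)\le2n^2/T\le\varepsilon^2/32$.
\end{proof}

\subsection{Local tomography and copy count}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:bell}, the Bell record has the accuracy assumed above with
probability at least $1-\delta/2$. After computing $U$ and $W$, the learner
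applies $U^\dagger$ to $M(3^{-d}\eta)$ fresh copies and measures each qubit in
a basis drawn uniformly from $\{X,Y,Z\}$, as in Ref.~\cite{HKP20}. On the
original copy this is a joint measurement of $n$ commuting Paulis.

Fix a Pauli $P$ of weight $k\le d$. Consider the variable that equals $3^k$
times the product of the outcomes on the support of $P$ when the bases there
match $P$, and equals zero otherwise. It has mean $\Tr(\rho P)$ and magnitude
at most $3^d$. By Hoeffding's inequality and a union bound, with probability at
least $1-\delta/2$ all these empirical means are accurate to $\eta$. The
learner replaces the estimates for $P\notin W$ by zero. It then knows
$\Tr(\omega P)$ to within $\eta$ for every $P$ of weight at most $d$.

Let $\Fr$ consist of all frames whose Clifford is the identity, and let
$\widehat\omega$ be the minimum-entropy estimator for this family. Since
$F\in\Fr$, Proposition~\ref{prop:select} and Lemma~\ref{lem:approx} give
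\begin{equation}
\|\widehat\omega-\rho\|_1
\le\|\widehat\omega-\omega\|_1+\|\omega-\rho\|_1
\le\Bigl(\frac\varepsilon4+\frac\varepsilon2\Bigr)+\frac\varepsilon4
=\varepsilon .
\end{equation}
The learner returns to the original coordinates and outputs
$U\widehat\omega U^\dagger$. The failure probability is at most $\delta$, and
the number of copies is
\begin{equation*}
2M(\theta^2/4)+M(3^{-d}\eta)
=O\!\left(\bigl(T^4\log^4T+9^dR^2\log^2R\bigr)
\Bigl(n+\log\frac1\delta\Bigr)\right)
=\widetilde O\bigl(2^{O(d)}n^9/\varepsilon^8\bigr). \qedhere
\end{equation*}
\end{proof}

\end{document}
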